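# Limits of Distributed Value Iteration for Linear Cost Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** Ohlin, Tegling and Rantzer proposed an asynchronous algorithm for optimal control of positive linear systems with coupled input constraints, and stated that it converges whenever the optimal cost is finite. We show that this is false and determine how far the guarantee can be taken. Consider networks that retain at most a fraction $\gamma<1$ of their content in each step, and where other agents can withdraw at most a fraction $\kappa$ of the content of a node. The algorithm always converges if $\gamma+2\kappa<1$ and stays bounded if $\gamma+\kappa<1$. Beyond either line, the property fails on a ring of three agents updated in turn. It also fails with probability one under uniform random sampling, on a larger network with tied optimal actions. One extra local assignment restores convergence. Finally, any algorithm with $O(\log n)$-bit messages needs $\Omega(n^2)$ rounds in the worst case to find an exactly optimal feedback for $n$ agents, even with bounded diameter and $O(\log n)$-bit rational data. This matches the time needed to collect the whole model at one node.

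## I. Introduction

Networks that store and transport goods, heat or probability have nonnegative states, and linear cost functions are natural for them. Under suitable input constraints the optimal cost is then also linear [2], so each node needs to hold only one number. Ohlin, Tegling and Rantzer [1] extended this to groups of inputs that share a budget, a class that contains shortest path problems. They also gave a distributed algorithm in which every agent publishes two scalars: an estimate of its cost and an estimate of the gain from its best action. Convergence is asserted in [1, Sec. IV] for every schedule that updates each agent infinitely often, and efficient termination is left open.

This paper finds the limits of both convergence and termination. When the budget of one agent depends on the state of another, the algorithm can oscillate or diverge. We locate the sharp threshold for each behavior. With no restriction on the coupling, the thresholds are the contraction factors $1/3$ and $1/2$. Random sampling does not raise them, because the minimization in the Bellman equation can pick out, among many identical subnetworks, the one with the least favorable recent updates. A small change repairs convergence. However, no algorithm with short messages can always terminate with the optimal feedback asymptotically faster than centralization.

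The classical convergence theory for asynchronous value iteration [3] has been adapted to systems with linear optimal cost in [4]. It concerns updates that evaluate a component of the Bellman operator. The algorithm of [1] does this when its constraint matrix is diagonal, as in both examples of that paper, but not in general. The closest earlier counterexamples that we know are the specially ordered updates of Williams and Baird for asynchronous policy iteration [5]. For linear equations, Chazan and Miranker characterized convergence under arbitrary asynchrony [6], and randomization, with bounded delays, gives guarantees beyond their condition [7].

Earlier lower bounds treat the total communication needed for stationary distributions of Markov chains [8], and the rounds needed for dynamic programming over long paths [9]. We know of no previous superlinear bound on the rounds needed for optimal feedback. In contrast, exact shortest paths with polynomially bounded integer weights take $\tilde O(\sqrt n)$ rounds at bounded diameter [10]. Our proof uses a two-party simulation, as do the quadratic bounds for graph problems in [11], and a variant of a theorem of Hatami, Hosseini and Lovett [12].

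Section II recalls the problem and the algorithm. Section III establishes the thresholds, first for deterministic and then for random schedules. Section IV gives the repair, Section V constructs the networks for the quadratic bound, and Section VI concludes.

## II. Preliminaries

### A. Notation

Vector and matrix inequalities hold entry by entry. We write $\mathbf 1$ for the vector of ones, $e_i$ for the $i$th unit vector, $A_i$ for the $i$th column of $A$ and $\|\cdot\|$ for the maximum norm. As in [1], $\min\{X,0\}$ is the smallest among zero and the entries of $X$.

### B. Problem setup

There are $n$ agents. Agent $i$ owns the state $x_i$ and a possibly empty input vector $u_i$. The problem is

$$
\begin{aligned}
\text{Minimize}\quad&\sum_{t=0}^\infty\big[s^\top x(t)+r^\top u(t)\big]\\
\text{subject to}\quad&x(t+1)=Ax(t)+\sum_j B_ju_j(t),\quad x(0)\ge0,\\
&u_j(t)\ge0,\quad \mathbf 1^\top u_j(t)\le\sum_iE_{ji}x_i(t),
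\end{aligned}\tag{1}
$$

where $s,r,E\ge0$. Define

$$
\varphi_j(y)=\min\{r_j+B_j^\top y,0\},\qquad
T_i(y)=s_i+A_i^\top y+\sum_jE_{ji}\varphi_j(y).
$$

Under Assumptions 1 and 2 below, the optimal cost is finite for all initial states exactly when $T$ has a nonnegative fixed point. It then equals $p^\top x(0)$, where $p=\lim_kT^k(0)$ is the least such fixed point [1, Theorem 1 and its proof]. The method proposed for computing $p$ is the following.

> **Algorithm 1** (from [1]). Start with $\hat p=\hat q=0$. Repeatedly select an agent $i$, which executes
>
> 1. $\hat q_i\leftarrow\varphi_i(\hat p)$
> 2. $\hat p_i\leftarrow s_i+A_i^\top\hat p+\sum_jE_{ji}\hat q_j$

There are no communication delays. A schedule is *fair* if it selects each agent infinitely often. *Round robin* selects $1,\dots,n$ cyclically, and *uniform sampling* selects agents independently with equal probabilities.

## III. Main result

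Put $\beta_j=-\min\{B_j,0\}$. The first two assumptions are those of [1].

**Assumption 1.** All rows of $B_j$ other than row $j$ are nonnegative.

**Assumption 2.** The matrix $\bar A=A-\operatorname{diag}(\beta)E$ is nonnegative.

**Assumption 3.** For all $x\ge0$, all admissible $u$ and all $i$,

$$
\mathbf 1^\top\Big(Ax+\sum_jB_ju_j\Big)\le\gamma\,\mathbf 1^\top x,
\qquad \sum_{j\ne i}\beta_jE_{ji}\le\kappa .
$$

Let $\mathcal C(\gamma,\kappa)$ be the class of networks satisfying all three.

*Remark 1.* For $\gamma<1$, every admissible control is stabilizing and has finite cost. The first inequality, with $u=0$, and Assumption 2 imply the second inequality for $\kappa=\gamma$. Thus $\kappa=\gamma$ places no restriction on the coupling, while diagonal $E$ gives $\kappa=0$.

**Theorem 1.** *Let $0\le\kappa\le\gamma<1$ and apply Algorithm 1.*

*(i) For every network in $\mathcal C(\gamma,\kappa)$ and every fair schedule, $\hat p\to p$ if $\gamma+2\kappa<1$, and $\hat p$ is bounded if $\gamma+\kappa<1$.*

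*(ii) If $\gamma+2\kappa>1$, then $\mathcal C(\gamma,\kappa)$ contains a network of three agents on which $\hat p$ has no limit under round robin.*

*(iii) If $\gamma+\kappa>1$, then it contains a network of three agents on which $\min_i\hat p_i\to-\infty$ exponentially under round robin.*

*Proof.* Let $v_j(y)=\beta_jy_j+\varphi_j(y)$. By Assumption 1, this is a minimum of affine functions with nonnegative coefficients. Let $\nu_j$ be the largest entry sum among their gradients. Then

$$
T_i(y)=s_i+\bar A_i^\top y+\sum_jE_{ji}v_j(y),\qquad
\mathbf 1^\top\bar A_i+\sum_jE_{ji}\nu_j\le\gamma,\tag{2}
$$

where the inequality is Assumption 3 at $x=e_i$. Hence $T$ is a $\gamma$-contraction on $\mathbb R^n$.

Consider an update of agent $i$ and let $y$ be the current value of $\hat p$. Let $y^j$ be the value from which $\hat q_j$ was last computed, with $y^j=0$ if agent $j$ has not yet acted. In particular $y^i=y$. The number written in step 2 is

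$$
s_i+\bar A_i^\top y+\sum_jE_{ji}v_j(y^j)+\sum_{j\ne i}\beta_jE_{ji}\,(y_j-y^j_j).\tag{3}
$$

The last sum extrapolates the latest change made by each neighbor. It vanishes in the limit if $\hat p$ converges under a fair schedule, so the only possible limit is $p$.

We first prove (i). Divide time into epochs, each containing an update of every agent. Let $D_k$ be the largest value of $\|\hat p-p\|$ in epoch $k$, endpoints included. If $\gamma+2\kappa<1$, induction using (2) and (3) shows that every number written after epoch $k$ has error at most $(\gamma+2\kappa)D_k$. Thus $D_{k+2}\le(\gamma+2\kappa)D_k$, which gives convergence.

Since $\hat q\le0$, we always have $\hat p\le U\mathbf 1$ with $U=\|s\|/(1-\gamma)$. If $\gamma+\kappa<1$, put $L=\kappa U/(1-\gamma-\kappa)$. When all earlier estimates are at least $-L$, expression (3) is at least $-\gamma L-\kappa(L+U)=-L$. This gives boundedness.

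For the other statements, define a *ring* with parameters $0<c\le a<1$ and $0<\lambda\le1$. It has three agents, indexed modulo 3, with $r=0$ and

$$
A_{i+1,i}=a,\qquad E_{i+1,i}=c,\qquad B_i=\lambda e_{i+1}-e_i.\tag{4}
$$

All other entries of $A$ and $E$ vanish. The ring belongs to $\mathcal C(a,c)$. Take $a=\gamma$, $c=\kappa$ and $s=\mathbf 1$. Let $\xi_k$ be the cost estimate written at update $k$ of round robin, and put $\xi_k=0$ for $k\le0$. Then

$$
\xi_k=1+a\xi_{k-2}+c\min\{\lambda\xi_{k-4}-\xi_{k-5},0\},\qquad k\ge1.\tag{5}
$$

Set $w_k=(-1)^{k+1}(\xi_k-\xi_{k-1})$. Subtracting consecutive equations gives

$$
w_k=aw_{k-2}+c\,\theta_k(\lambda w_{k-4}+w_{k-5}),\qquad k\ge2,
$$

where $\theta_k\in[0,1]$, and $\theta_k=1$ when both minima involved are negative. Since $w_1=1$ and the earlier terms vanish, all $w_k$ are nonnegative, and those with odd $k\ge1$ are positive.

For (ii), choose $\lambda<1$ with $a+c\lambda+c>1$. Suppose that $\hat p$ converges. Then $\xi_k\to1/(1-a+c(1-\lambda))>0$, so eventually $\theta_k=1$ and $w_k>0$. From then on, the minimum of five consecutive $w_k$ never decreases. This contradicts $w_k\to0$.

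For (iii), choose $\lambda<1$ with $a+c\lambda>1$ and $c(1-\lambda)\le1-a$. For odd $k$ we have $\xi_{k-5}\le\xi_{k-4}\le1/(1-a)$, so (5) gives $\xi_k\ge a\xi_{k-2}$. The odd terms are therefore nonnegative. For even $k\ge2$,

$$
w_k=aw_{k-2}+c\min\{\lambda\xi_{k-5}-\xi_{k-6},0\}-c\min\{\lambda\xi_{k-4}-\xi_{k-5},0\}.
$$

The first minimum is at least $(\lambda-1)\xi_{k-5}$, since $\xi_{k-5}\ge\max\{\xi_{k-6},0\}$. The second is at most $\lambda\xi_{k-4}-\xi_{k-5}$. Hence

$$w_k\ge aw_{k-2}+c\lambda w_{k-4}.$$

Direct calculation gives $w_6=c(1-\lambda)>0$, so $w_k$ grows exponentially along even $k$. Since $\xi_k=\xi_{k-1}-w_k$ for these $k$ and $\xi$ is bounded above, (iii) follows. ∎

**Example 1.** Take the ring with $s=\mathbf 1$ and $a=c$, so that $E=A$. Each agent may forward its incoming flow through a pipe of efficiency $\lambda=0.95$, and the unique optimal feedback forwards all of it. With $a=0.35$, the network loses at least 65% of its content in every step, yet round robin does not converge. With $a=0.6$, the estimates are unbounded below, although all costs are nonnegative.

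We next show that the thresholds do not depend on an unfortunate choice of order.

**Theorem 2.** *Let $0<\kappa\le\gamma<1$ and apply Algorithm 1 with uniform sampling.*

*(i) If $\gamma+2\kappa>1$, there is a network in $\mathcal C(\gamma,\kappa)$ on which $\hat p$ almost surely has no limit.*

*(ii) If $\gamma+\kappa>1$, there is one on which an entry of $\hat p$ almost surely tends to $-\infty$ exponentially.*

*The networks have $s>0$ and tied optimal actions, and their size depends on $\gamma$ and $\kappa$.*

*Proof.* Put $a=\gamma-\varepsilon$ and $c=\kappa-2\varepsilon$. For small $\varepsilon>0$ we have $0<c<a$ and can arrange the following.

- In case (i), $0<\lambda<1$ and $a+c\lambda+c>1$. Put $h(t)=t$.
- In case (ii), $\lambda=1$ and $a+c>1$. Put $h(t)=\min\{t,0\}$.

Take $N$ copies of the ring (4) and a *hub*, agent $0$, with $A_{00}=E_{00}=\gamma$ and $s_0=1-\gamma$. For every ring agent $i$, set $A_{0i}=\varepsilon$ and $s_i=1-\gamma+c(1-\lambda)$, and give the hub an input with column $e_i-e_0$ and zero cost. This network lies in $\mathcal C(\gamma,\kappa)$ and has $p=\mathbf 1$.

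Use the errors $y_i=\hat p_i-1$ and, for ring agents, $z_i=\hat q_i+1-\lambda$. Consider the updates

$$
\begin{aligned}
\text{ring agent }i:\quad&z_i\leftarrow h(\lambda y_{i+1}-y_i),\quad\text{then}\quad y_i\leftarrow ay_{i+1}+cz_{i+1}+\varepsilon y_0,\\
\text{hub}:\quad&y_0\leftarrow\gamma\min_j y_j,
\end{aligned}\tag{6}
$$

where the minimum includes $j=0$. Algorithm 1 is (6) with $h(t)$ replaced by $\min\{t,1-\lambda\}$. The two agree exactly in case (ii), and for small $\|y\|$ in case (i). In both systems a negative $y_0$ stays negative.

*Step 1: a ring can amplify any error.* Consider one ring under (6) with $y_0=0$, restricted to $z\le0$ in case (ii). A *word* is a finite sequence of updates in this ring. We claim that for every $G>0$ there is an $\ell$ such that, from any state $\zeta=(y,z)$, some word of length at most $\ell$ leads to $\min_iy_i\le-G\|\zeta\|$.

The updates are continuous and positively homogeneous. By compactness of the unit sphere, it suffices to show that $\min_iy_i$ can be made arbitrarily negative from each nonzero state. Write $g_i=ay_i+cz_i$. Round robin produces the values

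$$
\begin{gathered}
(\xi_{-2},\dots,\xi_2)=(y_1,y_2,y_3,g_2,g_3),\\
\xi_k=a\xi_{k-2}+c\,h(\lambda\xi_{k-4}-\xi_{k-5}),\qquad k\ge3 .
\end{gathered}\tag{7}
$$

We may relabel the agents cyclically at any time.

In case (i), the sequence $(-1)^k\xi_k$ obeys a linear recursion with positive coefficients at lags 2, 4 and 5, whose sum exceeds one. Its companion matrix is primitive, with Perron root $\mu>1$. Hence $(-\mu)^{-k}\xi_k$ converges to a linear form in $\xi_{-2},\dots,\xi_2$ with five nonzero coefficients. It suffices to reach a state where this form is nonzero.

Suppose some word ends with an update that changes $y$, say at agent 3. Repeating that update changes $z_3$ and nothing else. The two resulting sets of initial values in (7) differ only in $\xi_2$, so the form is nonzero for at least one. If instead no word changes $y$, then updating every agent shows that $y_i=(a-c)y_{i+1}+c\lambda y_{i+2}$ for all $i$. This forces $y=0$. The initial state also satisfies $cz_{i+1}=y_i-ay_{i+1}=0$, so it is the zero state.

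In case (ii), we first reach a state with some $g_i\ne0$. If all $g_i$ vanish, then $y=-cz/a$ is nonnegative and nonzero, say $y_1>0$. Updating agent 2 gives $y_2=0$. If $g_2$ is still zero, updating agent 1 gives $g_1<0$.

Assume therefore that $g_1\ne0$. Put $\eta_0=y_1$ and $\eta_1=g_1\le a\eta_0$. Update the agents in the order $3,2,1,3,2$, each twice in succession. The $k$th double update leaves its agent with $y$-value $\eta_k$ and $g$-value

$$\eta_{k+1}=(a-c)\eta_k+c\min\{\eta_{k-1},\eta_k\}\le a\eta_k .$$

If $\eta_1>0$, then $\eta_{k+1}=a\eta_k$ for $k\ge1$, so these terms are positive and strictly decreasing. If $\eta_1<0$, they are negative, and $\eta_{k-1}\ge\eta_k/a$ gives

$$\eta_{k+1}\ge(a-c+c/a)\eta_k>\eta_k,$$

because $c<a$. Now start round robin. The initial values in (7) are $(\eta_3,\eta_5,\eta_4,\eta_6,\eta_5)$, and $\xi_3=a\eta_6+c\min\{\eta_5-\eta_3,0\}$. For either sign of $\eta_1$, the differences $d_k=\xi_k-\xi_{k-1}$ alternate strictly in sign for $-1\le k\le3$. For $k\ge4$,

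$$d_k=ad_{k-2}+c\min\{d_{k-4},0\}-c\min\{d_{k-5},0\}.$$

The signs thus keep alternating, and the negative terms satisfy $d_k=ad_{k-2}+cd_{k-4}$. They tend to $-\infty$ since $a+c>1$. The inequality $\xi_k\le a\xi_{k-2}$ bounds $\xi$ above, so $\inf_k\xi_k=-\infty$. The claim is proved.

*Step 2: the hub passes the error to other rings.* Run (6) on the whole network from any state with $y_0<0$, and with $z\le0$ in case (ii). Call the instant after the $k$th hub update *stage $k$*, and let $L_k=-y_0$ at that instant. Then $L_{k+1}\ge\gamma L_k>0$, and all $y_i\ge-L_k/\gamma$ at stage $k$. Define

$$
\alpha=\frac{\varepsilon}{1-a+c(1-\lambda)}\in(0,1),\qquad
\theta=\frac{\alpha(1-\gamma)}2,\qquad \Gamma=\frac2{\alpha\gamma}.
$$

Until the next hub update, each ring has the equilibrium $y_i=-\alpha L_k$, $z_i=(1-\lambda)\alpha L_k$. Its deviation from this equilibrium follows the dynamics of Step 1.

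Call a ring *excited* at stage $k$ if $|y_i+\alpha L_k|\ge\theta L_k$ for one of its agents. Assign it a word from Step 1, applied to its deviation with $G=\Gamma/(\gamma\theta)$. The bound $\ell$ does not depend on $N$. Call a ring *idle* if it has no update between stages $k$ and $k+1$. Call stage $k+1$ a *rise* if $L_{k+1}\ge\Gamma L_k$. Three facts follow.

(a) If an excited ring executes exactly its word between the two stages, then stage $k+1$ is a rise. Indeed, the hub reads a value at most $-G\theta L_k$.

(b) After a rise, every idle ring is excited, because its agents satisfy

$$y_i+\alpha L_{k+1}\ge\alpha L_{k+1}-L_k/\gamma\ge\alpha L_{k+1}/2.$$

(c) If no ring is excited at stage $k$ and the first ring is idle, then some ring is excited at stage $k+1$. If a ring agent attains the hub's minimum, its deviation has magnitude $(1/\gamma-\alpha)L_{k+1}\ge\theta L_{k+1}$. Otherwise $L_{k+1}=\gamma L_k$, and the first ring has deviation at least $\alpha(1-\gamma)L_k-\theta L_k\ge\theta L_{k+1}$.

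*Step 3: most stages are rises.* Realize uniform sampling by independent Poisson clocks of rate one. All probabilities below are conditional on the history $\mathcal F_k$ up to stage $k$. A given ring executes exactly a given word of length at most $\ell$ before the next hub update with probability at least $\rho=4^{-\ell-1}$. It is idle with probability $1/4$.

Given the waiting time $S$ of the hub, the rings are sampled independently, and a specified word of length $l$ has probability $e^{-3S}S^l/l!$. Call a stage *good* if at least $\sqrt N$ rings are excited. By dominated convergence in $S$, there is a number $\delta=\delta(N)\to0$, independent of the state, such that both of the following hold with probability at least $1-\delta$:

- at least $\sqrt N$ rings are idle;
- if the current stage is good, some excited ring executes its word.

Take $\delta\le\rho/2$. By (a) and (b), a good stage is followed by a good rise with probability at least $1-\delta$. A stage with an excited ring is followed by a good stage with probability at least $\rho/2$. With (c), any stage is followed two stages later by a good one with probability at least $\rho^2/4$.

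Let $I_k$ indicate that stage $k$ is not good. We have shown that

$$\mathbb E[I_{k+2}\mid\mathcal F_k]\le2\delta+(1-\rho^2/4)I_k .$$

Apply the strong law for bounded martingale differences to even and odd $k$ separately. Almost surely, the stages that are not good have upper density at most $8\delta/\rho^2$. By the same law, those that are not rises have upper density at most $\delta+8\delta/\rho^2$. Fix $N$ so large that this is at most $1/3$. Since $\Gamma\gamma>1$,

$$\liminf_k\frac{\log L_k}{k}\ge\frac23\log\Gamma+\frac13\log\gamma>0\quad\text{almost surely}.$$

This proves (ii). In case (i), Algorithm 1 has $y_0<0$ at all times. If it converges, then $y\to0$, so it agrees with (6) from some update $t$ onward. For each fixed $t$, system (6) started from the state at that update diverges almost surely. A countable union over $t$ proves (i). ∎

*Remark 2.* The hub is indifferent between its inputs at the optimum. Theorem 2 does not determine the thresholds for uniform sampling on networks with a unique optimal feedback. Neither theorem treats equality in the threshold conditions.

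## IV. Distributed implementation

The last sum in (3) arises because agent $j$ publishes a new $\hat p_j$ together with a $\hat q_j$ computed from the old one. This can be avoided without extra messages.

> **Algorithm 2.** Start with $\hat p=\hat q=0$. The selected agent $i$ executes steps 1 and 2 of Algorithm 1, followed by
>
> 3. $\hat q_i\leftarrow\varphi_i(\hat p)$
>
> and then publishes $\hat p_i$ and $\hat q_i$ together.

**Theorem 3.** *Under Assumptions 1 and 2, suppose that (1) has finite value for every initial state. Then $\hat p$ increases to $p$ under Algorithm 2 with any fair schedule.*

*Proof.* We reduce to the monotonicity argument of [3]. Between updates, put $\hat v_j=\hat q_j+\beta_j\hat p_j$. An update of agent $i$ is equivalent to the three assignments

$$
\hat v_i\leftarrow v_i(\hat p),\qquad
\hat p_i\leftarrow s_i+\bar A_i^\top\hat p+\sum_jE_{ji}\hat v_j,\qquad
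\hat v_i\leftarrow v_i(\hat p).
$$

These are coordinate updates of a continuous, order-preserving map of $\mathbb R^{2n}_+$ into itself. Starting from zero, the iterates increase and remain below the fixed point $(p,v(p))$. By fairness, their limit is a fixed point. Its first component is a nonnegative fixed point of $T$ that does not exceed $p$, and hence equals $p$. ∎

*Remark 3.* Neither algorithm tells an agent when its current best action is optimal. Termination is raised as an open issue in [1, Remark 2]. The next section bounds how soon any method can stop with an exact answer.

## V. Example: networks that must be centralized

Link two agents if one reads the estimates of the other. In each synchronous round, $O(\log n)$ bits may cross each link in each direction. Every agent knows the graph, its own data and the coefficients on its links. Local computation and shared randomness are unrestricted.

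**Theorem 4.** *Consider networks with at most $n$ agents that satisfy Assumptions 1 and 2 and have diagonal $E$, at most two inputs and diameter at most 10. Let their data be rational, with numerators and denominators of magnitude at most $n^4$. Any algorithm that is correct with probability at least $2/3$ needs $\Omega(n^2)$ rounds in the worst case*

*(i) to find an optimal feedback, even within $\mathcal C(1/2,0)$;*

*(ii) to decide whether (1) has finite value for every initial state.*

Both bounds are tight, since all $O(n^2)$ coefficients can be collected along a spanning tree in $O(n^2)$ rounds.

*Proof.* We start with a variant of the result in [12], proved here in the form needed. Two parties hold $X,Y\in\mathbb Z^6$ respectively, with $\|X\|,\|Y\|\le6H^5$ and $X^\top Y\ne0$. We claim that finding the sign of $X^\top Y$ with probability $2/3$ takes $\frac12\log_2H-O(1)$ bits.

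Draw independently and uniformly

$$\bar X\in\{1,\dots,H^4\}^5,\qquad \bar Y\in\{1,\dots,H\}^5,\qquad t\in\{\pm1,\dots,\pm H^2\}.$$

Put $Z=\bar X^\top\bar Y+t$, $X=(-\bar X,Z)$ and $Y=(\bar Y,1)$, so that $X^\top Y=t$. Let $f(j)=\operatorname{sign}(j)$ for $|j|\le H^2$ and $f(j)=0$ otherwise, and let $F(j)=\sum_kf(k)f(k+j)$. For a product set $\mathcal A\times\mathcal B$ of inputs, the expectation of its indicator times $\operatorname{sign}(t)$ is

$$
\Delta=\frac1{2H^2}\,\mathbb E_{\bar X}\sum_Z1_{\mathcal A}\;\mathbb E_{\bar Y}\big[1_{\mathcal B}\,f(Z-\bar X^\top\bar Y)\big].
$$

There are $O(H^5)$ possible values of $Z$. The Cauchy–Schwarz inequality gives

$$\Delta^2\le O(H)\;\mathbb E_D\big|\mathbb E_{\bar X}F(\bar X^\top D)\big|,\tag{8}$$

where $D$ is the difference of two independent copies of $\bar Y$. The function $F$ is supported on $|j|\le2H^2$, with $|F|\le2H^2$ and $\sum_j|F(j)|\le4H^4$. The event that $D$ has fewer than two nonzero entries has probability at most $5H^{-4}$, so it contributes $O(1/H)$ to (8).

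Otherwise, say $D_1D_2\ne0$. Fix the last three entries of $\bar X$, and let $R(j)$ count the pairs $(\bar X_1,\bar X_2)$ with $\bar X^\top D=j$. Then $R\le H^4$, and shifting $\bar X_1$ by one shows that $|R(j+D_1)-R(j)|\le1$. On each residue class modulo $|D_1|\le H$, the sum of $f$ has magnitude at most one, so that of $F$ has magnitude at most $H$. Within a class, $R$ varies by at most $4H^2$ on the support of $F$. Hence

$$\Big|\sum_jF(j)R(j)\Big|\le H\cdot H\cdot H^4+4H^4\cdot4H^2=17H^6 .$$

There are $H^8$ pairs, so (8) gives $\Delta^2=O(1/H)$. After fixing its randomness, a protocol with $C$ bits partitions the inputs into $O(2^C)$ product sets on which its answer is constant. Success probability $2/3$ requires $1/3\le O(2^CH^{-1/2})$. This proves the claim.

Next we encode long integers with short coefficients. A link from $i$ to $j$ with *gain* $g$ means $A_{ji}=g$. Let $\pi_{ij}$, $1\le i,j\le d$, be the first $d^2$ primes and let $Q$ be their product. Then $\pi_{ij}=O(d^2\log d)$ and $\log Q=\Theta(d^2\log d)$. For an integer $w$ with $|w|<Q$, the Chinese remainder theorem gives $c_{ij}\in\{1,\dots,\pi_{ij}\}$ with

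$$\sum_{i,j}\frac{c_{ij}}{\pi_{ij}}=\frac wQ+k,\qquad k\in\{0,\dots,d^2\}.$$

The *block* for $w$ has an entry, two layers of $d$ nodes and an exit, with the following links.

| Link | Gain |
|---|---|
| entry to node $i$ of the first layer | $1/(4d)$ |
| node $i$ of the first layer to node $j$ of the second | $c_{ij}/(2d\pi_{ij})$ |
| node $j$ of the second layer to exit | $1/2$ |
| entry to exit | $(2d^2-k)/(16d^2)$ |

All gains are positive, so the graph does not depend on $w$. The gains leaving any node sum to at most $1/2$. The total gain over all paths through the block is $(1+\tau w)/8$, where $\tau=1/(2d^2Q)$.

Let $H=\lfloor(Q/7)^{1/5}\rfloor$. Introduce an agent $0$ and two splitter nodes, labeled $\sigma=\pm1$. Splitter $\sigma$ feeds twelve branches, indexed by $l\in\{1,\dots,6\}$ and $\chi=\pm1$. Each branch consists, in order, of a link of gain $1/24$, the block for $\chi\sigma X_l$, a link of gain $1/2$, the block for $\chi Y_l$, and a link of gain $1/2$ to agent $0$. The total gain from splitter $\sigma$ to agent $0$ is

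$$
G_\sigma=\frac1{6144}\sum_{l,\chi}(1+\chi\sigma\tau X_l)(1+\chi\tau Y_l)
=\frac1{512}\Big(1+\frac{\sigma\tau^2}6X^\top Y\Big).
$$

Only agent $0$ has inputs, with columns $e_\sigma-e_0$. Set $A_{00}=E_{00}=\omega$, $s=e_0$ and $r=0$, and let the rest of $E$ vanish. The equation $p=T(p)$ reduces to

$$p_\sigma=G_\sigma p_0,\qquad p_0=1+\omega\min\{1,G_{+1},G_{-1}\}\,p_0 .$$

For (i), take $\omega=1/2$. The network lies in $\mathcal C(1/2,0)$, and the unique optimal input is $\sigma=-\operatorname{sign}(X^\top Y)$. For (ii), take $\omega=512$ and delete the input $\sigma=-1$. A nonnegative solution then exists exactly when $X^\top Y<0$.

In both cases there are $96d+99$ agents, all within distance five of agent $0$, so we can take $d=\Theta(n)$. The party holding $Y$ simulates the second block of every branch, and the other party simulates the rest. Only 48 links, all with fixed gains, join the two parts. Each round therefore costs $O(\log n)$ bits, while $\Omega(\log H)=\Omega(n^2\log n)$ bits are required. ∎

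*Remark 4.* In these networks, the cost difference in (i) and the stability margin in (ii) are exponentially small. Theorem 4 concerns exact decisions and gives no bound for approximating the cost of a contractive network to a fixed tolerance.

## VI. Conclusion

The asynchronous algorithm of [1] is guaranteed to converge below the line $\gamma+2\kappa=1$ and to stay bounded below $\gamma+\kappa=1$. Neither line can be moved, even for almost sure guarantees under uniform sampling. One extra assignment gives convergence whenever the optimal cost is finite. Exact termination, however, can take as many rounds as collecting the entire model, so the fast distributed methods for shortest paths cannot extend to the full class. The thresholds for uniform sampling on networks with bounded degree or a unique optimal feedback remain to be determined.
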